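# A Short Proof of Double Robustness for Complier Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Singh and Sun (2024) that provides a doubly robust moment for every complier parameter in the class of Abadie (2003). The proof rests on one observation: a noncomplier's outcome and treatment do not depend on the instrument, while a complier's treatment equals the instrument. It treats the three cases of the class together, and it applies at almost every covariate value. Abadie's $\kappa$ theorem, from which the original proof starts, becomes a corollary.

*Keywords:* Augmented Inverse Probability Weighting; Instrumental Variable; Kappa Weight.

## 1. Introduction and related work

An instrumental variable study is informative about compliers, but its estimates typically depend on regressions and weights that the analyst may get wrong. A doubly robust moment keeps the correct mean provided that either the regressions or the weights are right. Tan (2006) gives such a moment for the local average treatment effect (LATE). The main theorem of Singh and Sun (2024, Theorems 1 and 2) gives one for every parameter in the class of Abadie (2003). Their proof quotes Abadie's $\kappa$ theorem, rewrites the $\kappa$ weights as balancing weights, and passes to regressions by Riesz representation.

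We prove the same theorem directly from the potential outcomes. Inverse probability weighting has the effect of setting the instrument to zero or one. Applied to a whole residual, it cancels the working regression and leaves an expression that is zero for each noncomplier and equal to the target function for each complier. Identification and robustness to the regression therefore come from the same calculation. Robustness to the weights follows by exchanging them for the true ones.

The ingredients are classical. Weighting goes back to Horvitz and Thompson (1952), and its augmentation to Robins, Rotnitzky, and Zhao (1994). The cancellation of noncompliers is the argument of Imbens and Angrist (1994). Abadie (2002) applies it to outcomes multiplied by treatment indicators, and Belloni et al. (2017) construct doubly robust moments for such outcomes. Our identity for the third case is an individual level form of Abadie's (2003) subtraction of always-takers and never-takers from the population.

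Two recent papers are closest in method. Navjeevan, Pinto, and Santos (2023) identify parameters in a much larger class of models by averaging over the instrument within each latent type. They then modify the resulting moments to be doubly robust, recovering those of Tan and of Singh and Sun. De Paula and Tamer (2026, Section 4.2) also condition on type, and they give the shortest derivation of the unaugmented $\kappa$ identities that we know. Our contribution is to show that a calculation of this kind can be made on the augmented moment itself, in all three cases, with no identification theorem proved beforehand.

Section 2 fixes notation. Section 3 explains the cancellation, and Section 4 uses it to prove the theorem. Section 5 collects corollaries, and Section 6 concludes. Appendix A, which the main proof does not use, gives a direct proof of Singh and Sun's accompanying limit theorem.

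## 2. Framework

The data are $W=(Y,D,Z,X)$, consisting of a real outcome, a binary treatment, a binary instrument, and a covariate vector. Potential treatments $D^{(z)}$ and potential outcomes $Y^{(z,d)}$ generate the data through $D=D^{(Z)}$ and $Y=Y^{(Z,D)}$.

**Assumption 1** (Valid instrument). The following hold almost surely.

1. Independence: given $X$, the potential outcomes and treatments are independent of $Z$.
2. Exclusion: $Y^{(1,d)}=Y^{(0,d)}$ for each $d$. We call the common value $Y^{(d)}$.
3. Overlap: $0<\pi_0(X)<1$, where $\pi_0(X)=\mathrm{pr}(Z=1\mid X)$.
4. Monotonicity: $D^{(1)}\ge D^{(0)}$, and $\mathrm{pr}\{D^{(1)}>D^{(0)}\mid X\}>0$.

Let $C=1\{D^{(1)}>D^{(0)}\}$ indicate a complier, and let $\omega=\mathrm{pr}(C=1)>0$. The data that an individual would produce under instrument value $z$ are
$$W^{(z)}=\big(Y^{(D^{(z)})},\,D^{(z)},\,z,\,X\big).$$
Thus $W=W^{(Z)}$, and each $W^{(z)}$ is independent of $Z$ given $X$. This is the only use we make of independence.

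**Definition 1** (Complier parameters; Abadie, 2003). Take a measurable real function $g$ with $E\{g(Y,D,X,\theta)^2\}<\infty$ for every $\theta$ in $\Theta$. In the first two cases below, $g$ has no treatment argument. Set

1. $G(\theta)=g(Y^{(0)},X,\theta)$ in Case 1;
2. $G(\theta)=g(Y^{(1)},X,\theta)$ in Case 2;
3. $G(\theta)=g(Y,D,X,\theta)$ in Case 3.

The complier parameter $\theta_0$ is the unique zero of $\theta\mapsto E\{G(\theta)\mid C=1\}$, where the expectation is understood to exist.

We abbreviate $g(y,d,x,\theta)$ to $g(w,\theta)$, keeping in mind that it does not depend on $z$. Vector valued $g$ is handled one coordinate at a time.

## 3. Key insight

### 3.1 The earlier route: $\kappa$ weights and Riesz representers

Abadie's three weights are
$$\kappa^{(0)}=(1-D)\frac{\pi_0-Z}{\pi_0(1-\pi_0)},\qquad \kappa^{(1)}=D\frac{Z-\pi_0}{\pi_0(1-\pi_0)},\qquad \kappa=1-\frac{(1-D)Z}{\pi_0}-\frac{D(1-Z)}{1-\pi_0},$$
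with $\pi_0=\pi_0(X)$. Even with the derivation of de Paula and Tamer (2026) in place of Abadie's, a proof through these weights has four stages:

1. Show that $\kappa^{(0)}$ and $\kappa^{(1)}$ identify Cases 1 and 2.
2. Deduce Case 3 from the mixture $\kappa=(1-\pi_0)\kappa^{(0)}+\pi_0\kappa^{(1)}$.
3. Rewrite the weights in terms of Riesz representers to obtain a regression formula.
4. Combine the weighting and regression formulas to get double robustness.

The proof below needs neither of these intermediate formulas, nor the mixture.

### 3.2 Noncompliers cancel

The argument of Imbens and Angrist (1994) for LATE starts from an identity that involves no expectations:
$$Y^{(D^{(1)})}-Y^{(D^{(0)})}=C\{Y^{(1)}-Y^{(0)}\}.$$
Every case of Definition 1 has an identity of this kind. Define
$$v(w,\theta)=(d-1)\,g(w,\theta)\ \text{ in Case 1},\qquad v(w,\theta)=d\,g(w,\theta)\ \text{ in Case 2}.$$

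**Proposition 1** (Cancellation). Under Assumption 1, almost surely and with $\theta$ suppressed,
$$v(W^{(1)})-v(W^{(0)})=CG\quad\text{in Cases 1 and 2},\tag{1}$$
$$g(W)-(1-D^{(1)})\,g(W^{(1)})-D^{(0)}g(W^{(0)})=CG\quad\text{in Case 3}.\tag{2}$$

*Proof.* If $C=0$, then $D^{(1)}=D^{(0)}$, so $W$, $W^{(1)}$ and $W^{(0)}$ agree except in the instrument. The left sides are $v-v=0$ and $g-(1-D)g-Dg=0$. If $C=1$, then $D^{(1)}=1$ and $D^{(0)}=0$. Only one term remains on each left side, and it equals $G$. ∎

## 4. The doubly robust moment

Working regressions and working weights may be any measurable real functions of $(z,x)$, and the regressions may also depend on $\theta$. A subscript $0$ marks the true function. We call a moment $\psi$ *doubly robust* if, for every $\theta$,
$$E(\psi\mid X=x)=E\{CG(\theta)\mid X=x\}\quad\text{for almost every }x\tag{3}$$
whenever either the regressions or the weights are the true ones.

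If $E(\psi)$ exists, averaging (3) over $X$ gives
$$E(\psi)=\omega\,E\{G(\theta)\mid C=1\},\tag{4}$$
which is zero exactly when $\theta=\theta_0$. The property asserted by Singh and Sun is $E(\psi)=0$ at $\theta_0$, so (3) contains it. The moments in the next two statements are theirs.

**Theorem 1** (Cases 1 and 2). Under Assumption 1, the moment
$$\psi(w,\gamma,\alpha,\theta)=\gamma(1,x,\theta)-\gamma(0,x,\theta)+\alpha(z,x)\{v(w,\theta)-\gamma(z,x,\theta)\}$$
is doubly robust, with true functions
$$\gamma_0(z,x,\theta)=E\{v(W,\theta)\mid Z=z,X=x\},\qquad \alpha_0(z,x)=\frac{z}{\pi_0(x)}-\frac{1-z}{1-\pi_0(x)}.$$
Moreover, $\alpha_0$ has the Riesz representer property: whenever $\alpha_0\gamma$ is integrable,
$$E\{\alpha_0(Z,X)\gamma(Z,X)\}=E\{\gamma(1,X)-\gamma(0,X)\}.\tag{5}$$

**Theorem 2** (Case 3). Under Assumption 1, the moment
$$\begin{aligned}\psi(w,\tilde\gamma,\tilde\alpha,\theta)={}&\gamma(z,x,\theta)-\gamma^0(1,x,\theta)-\gamma^1(0,x,\theta)+\{g(w,\theta)-\gamma(z,x,\theta)\}\\&-\alpha^0(z,x)\{(1-d)g(w,\theta)-\gamma^0(z,x,\theta)\}\\&-\alpha^1(z,x)\{d\,g(w,\theta)-\gamma^1(z,x,\theta)\}\end{aligned}$$
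is doubly robust. The true values of $\tilde\gamma=(\gamma,\gamma^0,\gamma^1)$ are the regressions of $g$, $(1-D)g$ and $Dg$ on $(Z,X)$. The true values of $\tilde\alpha=(\alpha^0,\alpha^1)$ are $z/\pi_0(x)$ and $(1-z)/\{1-\pi_0(x)\}$.

*Proof of Theorems 1 and 2.* Fix $\theta$, work under the conditional law given $X=x$, and drop $\theta$ and $x$ from the notation. For almost every $x$, we have $0<\pi_0<1$, each $W^{(z)}$ is independent of $Z$, and $g(W)$ is integrable. Regressions and weights are now functions of the binary variable $Z$, so they are bounded and $\psi$ is integrable.

*True weights.* Since $W=W^{(z)}$ when $Z=z$, independence gives
$$E\Big\{\frac{Z}{\pi_0}f(W)\Big\}=E\{f(W^{(1)})\},\qquad E\Big\{\frac{1-Z}{1-\pi_0}f(W)\Big\}=E\{f(W^{(0)})\}\tag{6}$$
for $f\ge0$, and hence whenever $f(W)$ is integrable. Apply (6) to the weighted residuals in $\psi$. In Theorem 1 this gives
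$$E(\psi)=\gamma(1)-\gamma(0)+E\{v(W^{(1)})-\gamma(1)\}-E\{v(W^{(0)})-\gamma(0)\},$$
and in Theorem 2 it gives
$$\begin{aligned}E(\psi)={}&E\{g(W)\}-\gamma^0(1)-\gamma^1(0)\\&-E\{(1-D^{(1)})g(W^{(1)})-\gamma^0(1)\}-E\{D^{(0)}g(W^{(0)})-\gamma^1(0)\}.\end{aligned}$$
The regressions cancel, and what remains is $E(CG)$ by Proposition 1.

*True regressions.* Every residual has mean zero given $Z$, so $E(\psi)$ is the same for all weights. Choose the true weights and apply the previous paragraph. This proves (3).

Finally, (5) follows from (6) with $f(w)=\gamma(z)$, by subtracting and averaging over $X$. ∎

The proof does not require $\pi_0$ to be bounded away from zero and one. If $E(\alpha_0^2)<\infty$, then (5) covers every square integrable $\gamma$, and $\alpha_0$ is a Riesz representer in the Hilbert space sense. Overlap alone does not ensure this moment condition, as a uniformly distributed $\pi_0(X)$ shows. That is why we state the representer property as the identity (5).

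## 5. Corollaries for weighting, bias, and complier characteristics

Setting the working regressions to zero recovers the result from which the original proof starts.

**Corollary 1** ($\kappa$ theorem; Abadie, 2003). Suppose Assumption 1 holds and $CG$ is integrable. Then $\omega E(G\mid C=1)$ equals $E(\kappa^{(0)}g)$ in Case 1, $E(\kappa^{(1)}g)$ in Case 2, and $E(\kappa g)$ in Case 3.

*Proof.* With true weights and zero regressions, $\psi$ is $\kappa^{(0)}g$, $\kappa^{(1)}g$ or $\kappa g$. By (4), it suffices to check integrability. Using (6) and separating $C=0$ from $C=1$, we have
$$E|\alpha_0v|=E\{|v(W^{(1)})|+|v(W^{(0)})|\}\le 2E|g|+E|CG|$$
in Cases 1 and 2, and
$$E\{\alpha_0^0(1-D)|g|+\alpha_0^1D|g|\}=E\{(1-C)|g|\}$$
in Case 3. ∎

The same bounds show that $\psi$ is integrable when all its components are true. Indeed, (6) and Jensen's inequality give
$$E\{|\gamma_0(1,X)|+|\gamma_0(0,X)|\}=E|\alpha_0\gamma_0|\le E|\alpha_0v|,$$
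and likewise for each weighted term in Case 3.

When both components are wrong, the bias is a product of their errors. This is the mixed bias property studied by Rotnitzky, Smucler, and Robins (2021).

**Corollary 2** (Mixed bias). Under Assumption 1, for arbitrary working functions, $E(\psi-CG\mid X)=E(B\mid X)$ almost surely, where
$$B=-(\alpha-\alpha_0)(\gamma-\gamma_0)\ \text{ in Cases 1 and 2},\qquad B=\sum_{j=0}^1(\alpha^j-\alpha^j_0)(\gamma^j-\gamma^j_0)\ \text{ in Case 3}.$$

*Proof.* Expanding the products gives $\psi(\gamma,\alpha)=\psi(\gamma_0,\alpha)+\psi(\gamma,\alpha_0)-\psi(\gamma_0,\alpha_0)+B$, with tildes in Case 3. Apply (3) to the first three terms on the right. ∎

The last corollary is the moment on which Singh and Sun base their hypothesis test.

**Corollary 3** (Average complier characteristics). Suppose Assumption 1 holds, and let $\theta_0=E\{f(X)\mid C=1\}$ for a square integrable vector $f(X)$. Put $V=(Df(X)^\top,D)^\top$ and $A(\theta)=(I,\,-\theta)$. Then
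$$\psi=A(\theta)\big[\gamma(1,X)-\gamma(0,X)+\alpha(Z,X)\{V-\gamma(Z,X)\}\big]\tag{7}$$
is doubly robust, with true regression $\gamma_0(Z,X)=E(V\mid Z,X)$ and true weight $\alpha_0$.

*Proof.* Apply Case 2 to $g=f(x)-\theta$. Then $v=A(\theta)V$, and the working regression $A(\theta)\gamma$ is true whenever $\gamma=\gamma_0$. ∎

## 6. Conclusion

Double robustness for Abadie's class follows from one split of the population, into compliers and noncompliers, and one weighting formula applied to residuals. The argument covers all three cases under the original assumptions. It also gives the mean of the moment at every parameter value and almost every covariate value.

## Appendix A. Inference for affine moments

Singh and Sun (2024, Theorem 3) prove asymptotic normality for moments of the form (7) by verifying the conditions of a general theorem on locally robust estimation. Because the estimating equation is linear, it can instead be solved explicitly. The remainder is then controlled by the standard sample splitting argument (Chernozhukov et al., 2018; Chernozhukov, Newey, and Singh, 2021), which we give in full.

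Let $V$ be a square integrable vector function of $W$, with regression $\gamma_0$, and let $A(\theta)$ be affine in $\theta$. Write $\eta(W,\gamma,\alpha)$ for the bracket in (7). Put $\eta_0=\eta(W,\gamma_0,\alpha_0)$ and $\psi_0=A(\theta_0)\eta_0$, where $\theta_0$ satisfies $E(\psi_0)=0$.

Split $n$ independent copies of $W$ into a fixed number of folds, chosen independently of the data. Let $\hat\eta_i=\eta(W_i,\hat\gamma,\hat\alpha)$, where $(\hat\gamma,\hat\alpha)$ is fitted outside the fold containing $i$. Let $\hat\mu=n^{-1}\sum_i\hat\eta_i$, and let $\hat\theta$ solve $A(\theta)\hat\mu=0$. Denote by $J$ and $\hat J$ the constant Jacobians of $\theta\mapsto A(\theta)E(\eta_0)$ and $\theta\mapsto A(\theta)\hat\mu$. Finally, set
$$\Omega=E(\psi_0\psi_0^\top),\qquad \hat\Omega=A(\hat\theta)\Big(n^{-1}\sum_i\hat\eta_i\hat\eta_i^\top\Big)A(\hat\theta)^\top.$$
Below, $\|\cdot\|$ is the $L^2$ norm over a new observation, with the fitted functions held fixed.

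**Assumption 2** (Regularity).

1. $\bar c\le\pi_0(X)\le1-\bar c$ for some $\bar c>0$.
2. $E\{|V-\gamma_0(Z,X)|^2\mid Z,X\}\le\sigma^2$ for some finite $\sigma$.
3. $J$ is nonsingular.
4. In each fold, $|\hat\alpha|_\infty=O_p(1)$, the errors $\|\hat\alpha-\alpha_0\|$ and $\|\hat\gamma-\gamma_0\|$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.

These are Singh and Sun's conditions, without their requirement of a compact parameter space.

**Theorem 3** (Asymptotic normality). Under Assumptions 1 and 2, $\hat\theta$ is consistent and
$$n^{1/2}(\hat\theta-\theta_0)\rightsquigarrow\mathcal N(0,\Sigma),\qquad \hat J^{-1}\hat\Omega\hat J^{-\top}=\Sigma+o_p(1),\qquad\text{where }\Sigma=J^{-1}\Omega J^{-\top}.$$

*Proof.* Fix a fold and condition on the observations outside it. With $e=\hat\gamma-\gamma_0$ and $a=\hat\alpha-\alpha_0$, the error $\Delta=\eta(W,\hat\gamma,\hat\alpha)-\eta_0$ is
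$$\Delta=e(1,X)-e(0,X)-\hat\alpha e+a(V-\gamma_0).$$
By (5) and the definition of $\gamma_0$, its mean is $-E(ae)$. Since $\|e(z,X)\|\le\bar c^{-1/2}\|e\|$ for each $z$,
$$\|\Delta\|\le(2\bar c^{-1/2}+|\hat\alpha|_\infty)\|e\|+\sigma\|a\|=o_p(1).$$
For sums over the fold, conditional independence of the observations therefore gives
$$E\Big|n^{-1/2}\sum_i\Delta_i\Big|^2\le n\|a\|^2\|e\|^2+\|\Delta\|^2=o_p(1),\qquad E\Big(n^{-1}\sum_i|\Delta_i|^2\Big)\le\|\Delta\|^2=o_p(1).$$
By the conditional Markov inequality and bounded convergence, both normalized sums are $o_p(1)$ unconditionally. Now add the folds. As $\eta_0$ is square integrable, the Cauchy–Schwarz inequality and the law of large numbers yield
$$\hat\mu=n^{-1}\sum_{i=1}^n\eta_0(W_i)+o_p(n^{-1/2}),\qquad n^{-1}\sum_{i=1}^n\hat\eta_i\hat\eta_i^\top=E(\eta_0\eta_0^\top)+o_p(1).\tag{8}$$

The matrix $\hat J$ is linear in $\hat\mu$, so $\hat J=J+o_p(1)$, and $\hat J$ is invertible with probability tending to one. On that event, the identity $A(\theta)\hat\mu=A(\theta_0)\hat\mu+\hat J(\theta-\theta_0)$ gives
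$$n^{1/2}(\hat\theta-\theta_0)=-\hat J^{-1}\Big\{n^{-1/2}\sum_{i=1}^n\psi_0(W_i)+o_p(1)\Big\}.$$
The central limit theorem and Slutsky's lemma give asymptotic normality, and hence consistency. The second part of (8) then gives $\hat\Omega=\Omega+o_p(1)$. ∎

Singh and Sun write the variance as $J^{-1}\Omega J^{-1}$. The two expressions agree when $J$ is symmetric, as in their examples, where $J=-\omega I$.
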